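\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Com}{\operatorname{Com}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\id}{\operatorname{I}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}

\title[Lower bounds for a Markov chain observed at random times]
{Lower bounds for identifying and estimating a Markov chain observed at random times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A finite Markov chain is observed after iid time gaps of unknown law, and its transition matrix $P$ is known to vanish outside a set $S$. Barsotti, de Castro, Espinasse and Rochet suggested that three simple conditions on $S$ make $P$ generically identifiable. We show that supports satisfying these conditions can encode the kernel of any integer matrix of linear forms. Our results hold for a class of gap laws containing the standard Poisson law and the geometric laws. The three conditions are not sufficient, deciding generic identifiability is polynomial-time equivalent to symbolic determinant identity testing, and deciding identifiability at every $P$ with support $S$ is $\forall\R$-complete. For arbitrarily large $N$, we also construct a support on $N$ states at which every $P$ is identifiable, but one entry has normalized local asymptotic minimax risk at least $\varepsilon^8e^{cN}$, up to a constant depending on the gap law. Here $\varepsilon$ is the smallest positive entry of $P$. If the gaps are known to be geometric with mean $2$, the same entry can be estimated with asymptotic variance at most $5N\varepsilon^{-3}$.
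\end{abstract}

\maketitle

\section{Introduction}

When every step of a finite Markov chain is recorded, its transition matrix is estimated by counting transitions \cite{AG}. If some steps are missed but their number is known, one can take roots of estimated powers \cite{AP}. The situation is less well understood when the number of missed steps is hidden as well.

\subsection{Problem}
Barsotti, de Castro, Espinasse and Rochet \cite{BCER} study a chain with transition matrix $P$ observed after iid gaps of unknown law $\mu$. They assume that the support of $P$ lies in a known set $S$. The observed chain has a transition matrix $Q$ that commutes with $P$, and they obtain a $\sqrt n$-consistent estimator whenever commutation and the support single out $P$. On the basis of computer experiments, they suggest three elementary conditions on $S$ under which this should happen for almost every $P$. They also point out that sufficient conditions are hard to prove.

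\medskip
\noindent\textbf{Problem}: \emph{Is there a simple description of the identifiable supports? When a support is identifiable, how much accuracy can be lost by not knowing $\mu$?}

\subsection{Main result}
For the regular gap laws defined in Section \ref{sec:prob}, our answer is as follows. \emph{The zeros of a support can be arranged so that the matrices commuting with $Q$ carry out a prescribed linear computation. Deciding generic identifiability is therefore exactly as hard as deciding whether a symbolic determinant vanishes. A support that computes Fibonacci numbers is identifiable at every $P$, yet it forces an asymptotic variance exponential in the number $N$ of states, as soon as the positive entries of $P$ are at least inverse polynomial in $N$.}

These statements do not depend on the use of the commutator. In our examples, a failure of the commutation criterion produces other parameters with exactly the same law of observations. The variance bound applies to all estimators.

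The closest earlier work consists of two sequels to \cite{BCER}. Tests under affine constraints on $P$ are developed in \cite{BPR}. For symmetric matrices with zero diagonal, \cite{CER} gives necessary conditions and sufficient conditions for identifiability from eigenspaces, together with a threshold for random graphs. We know of no earlier complexity or exponential variance lower bound for this model. The complexity of identification has been studied for hidden Markov models \cite{ZJ} and for linear structural causal models \cite{DZBL}. In the latter work, missing edges encode equations whose coefficients come from a chosen covariance matrix. Here the support alone must do the encoding, whatever the values of the transition probabilities.

Several general ideas are borrowed. Computing with a few linear registers is in the spirit of \cite{BC}. Encoding polynomial equations by the rank of a symbolic matrix is standard \cite{BFS}, and the model for universality statements is Mn\"ev's theorem \cite{Mn}. The risk bound uses Le Cam's two-point method \cite{Ts}.

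\subsection{Paper organization}
Section \ref{sec:prob} fixes the model and two notions of identifiability. Section \ref{sec:con} turns linear programs into supports and states the results. Section \ref{sec:ex} presents the three examples to which the construction is applied. The technical lemmas and the proofs are in the Appendix.

\section{The problem}\label{sec:prob}

Let $X$ be an irreducible Markov chain on a set $\mathcal E$ of $N$ states, with transition matrix $P$ and invariant law $\pi$. We observe $Y_k=X_{\tau_1+\dots+\tau_k}$ for $k=1,\dots,n$, where the gaps $\tau_k$ are iid with law $\mu$ on $\{0,1,\dots\}$ and independent of $X$. We work conditionally on $Y_1$. The process $Y$ is a Markov chain with transition matrix
\[
Q=G_\mu(P)=\sum_{l\ge0}\mu(l)P^l .
\]
A set $S\subseteq\mathcal E^2$ of size $d$ is viewed as a directed graph. We put
\[
\cA(S)=\{A\in\R^{N\times N}: A\one=\one,\ \supp(A)\subseteq S\},
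\]
and we write $\cP(S)$ for the set of stochastic matrices with support exactly $S$.

As in \cite{BCER}, we call $P$ \emph{identifiable} if
\[
\cA(S)\cap\Com(Q)=\{P\},
\]
where $\Com(Q)$ is the space of matrices commuting with $Q$. We call $P$ \emph{determined} if no other stochastic matrix $P'\in\cA(S)$ satisfies $G_\nu(P')=Q$ for some law $\nu$. An identifiable matrix is determined. A support is \emph{generically identifiable} if almost every $P\in\cP(S)$ is identifiable. The conditions suggested for this in \cite[Section 2]{BCER} are
\begin{equation}\label{three}
S\text{ is irreducible and aperiodic},\qquad d\le N(N-1),\qquad (j,j)\notin S\text{ for some }j.
\end{equation}

We say that $\mu$ is \emph{regular} if $\mu(l)>0$ for all $l\ge1$, the function $G_\mu$ is one-to-one on the closed unit disc, and
\[
\kappa:=\sum_{l\ge1}\frac{l^2\mu(l)^2}{\mu(l+1)}<\infty .
\]
Poisson laws with mean at most $3$ are regular, and so are the geometric laws on $\{1,2,\dots\}$. The standard Poisson law has $\kappa=7$ and the geometric law with mean $2$ has $\kappa=12$. Both appear in the simulations of \cite{BCER}. \emph{From now on, the true gap law $\mu$ is regular.} Competing laws $\nu$ are arbitrary.

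\begin{lemma}\label{com}
For every stochastic matrix $P$, we have $\Com(Q)=\Com(P)$.
\end{lemma}

The mechanism behind our construction is already visible on five states. Take the arcs
\[
h\to h,\qquad h\to\{u,u'\},\qquad \{u,u'\}\to\{v,v'\},\qquad \{v,v'\}\to h .
\]
Conditions \eqref{three} hold. For any $P$ with this support, there are nonzero vectors $x$ supported on $\{u,u'\}$ and $y$ supported on $\{v,v'\}$ with $Px=0$ and $y^\top P=0$. Then $P+xy^\top$ belongs to $\cA(S)\cap\Com(Q)$. We shall replace these two vectors by long Jordan chains, and then use forbidden transitions to impose equations on the perturbation.

\section{Construction of the supports}\label{sec:con}

A \emph{program} consists of integers $a\ge2$, $T\ge1$, $m\ge1$, subsets $E_1,\dots,E_m$ of $\{0,\dots,a-1\}$ that all contain $0$, and a list of instructions. Given positive weights $w_{\alpha i}$, the \emph{forms} of the program are the following $a+m$ linear forms on $\R^a$:
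\[
z\mapsto z(i)\quad(0\le i<a),\qquad f_\alpha(z)=\sum_{i\in E_\alpha}w_{\alpha i}\,z(i)\quad(1\le\alpha\le m).
\]
An instruction is a constraint on a sequence $z_0,\dots,z_T\in\R^a$. It names a form $f$ and a time $j$, and it is of one of two types:
\[
f(z_j)=0\qquad\text{or}\qquad f(z_j)=f(z_{j-1}).
\]
In the second case we say that $f$ is \emph{kept} at step $j$. A \emph{run} is a sequence that obeys all instructions. The weights are not part of the program. They will be entries of $P$, over which we have no control.

Put $r=a(T+1)$. The state space is $H\cup U\cup V$, where $H=\{h_1,\dots,h_m\}$ is the set of \emph{hubs} and
\[
U=\{u_{\alpha,k}\},\qquad V=\{v_{\alpha,k}\},\qquad 0\le\alpha\le m,\quad 0\le k\le r-1 .
\]
Thus $N=m+2(m+1)r$. The \emph{frame} consists of the arcs
\begin{align*}
&u_{\alpha,k}\to u_{\alpha,k+1},\quad v_{\alpha,k+1}\to v_{\alpha,k} &&(0\le\alpha\le m,\ 0\le k\le r-2),\\
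&h_\alpha\to u_{\alpha,0},\quad h_\alpha\to u_{0,i}\ \ (i\in E_\alpha) &&(1\le\alpha\le m),\\
&v_{\alpha,0}\to h_\alpha,\quad v_{0,0}\to h_\alpha,\quad v_{0,a}\to h_\alpha &&(1\le\alpha\le m).
\end{align*}
The arcs in the first row split each of $U$ and $V$ into $m+1$ \emph{lines}. To each form $f$ we attach a state $u_f$, namely $u_{0,i}$ for the coordinate $z(i)$ and $u_{\alpha,0}$ for $f_\alpha$. The support $S$ of the program consists of the frame and of all pairs in $U\times V$ except the following:
\begin{itemize}
\item $(u_{\alpha,r-1},v_{\beta,r-1})$ for $\alpha\ne\beta$;
\item $(u_f,v_{0,aj})$ for each instruction $f(z_j)=0$;
\item $(u_f,v_{1,a(j-1)})$ for each instruction $f(z_j)=f(z_{j-1})$.
\end{itemize}

\begin{proposition}\label{main}
The support $S$ of a program has no loop and satisfies \eqref{three}. Let $P\in\cP(S)$ and take $w_{\alpha i}=P(h_\alpha,u_{0,i})$.
\begin{enumerate}
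\item[(a)] The dimension of $\cA(S)\cap\Com(Q)$ equals that of the space of runs.
\item[(b)] Every $P'\in\cA(S)\cap\Com(Q)$ close enough to $P$ lies in $\cP(S)$ and satisfies $G_\nu(P')=Q$ for some law $\nu$.
\end{enumerate}
In particular, $P$ is identifiable if and only if it is determined, and this happens if and only if the only run is zero.
\end{proposition}

Our first theorem says that programs can express any linear system whose coefficients are linear in the parameters.

\begin{theorem}\label{univ}
Let $L(t)=t_1L_1+\dots+t_KL_K$, where the $L_k$ are integer matrices with $q$ columns. Let $W\ge1$ be the sum of the absolute values of all their entries. There are an explicit support $S$ satisfying \eqref{three}, on $N=O\big((q+K)\,qW\big)$ states, and a map $t:\cP(S)\to(0,\infty)^K$, such that
\[
\dim\big(\cA(S)\cap\Com(Q)\big)=\dim\ker L(t(P))\qquad\text{for every }P\in\cP(S).
\]
Each $t_k(P)$ is a ratio of two entries of $P$, and $t$ is the first factor of a diffeomorphism $\cP(S)\simeq(0,\infty)^K\times\R^{d-N-K}$. Moreover, $P$ is determined if and only if $\ker L(t(P))=\{0\}$.
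\end{theorem}

\emph{Edmonds' problem} \cite{Ed}, or symbolic determinant identity testing, asks whether $\det L(t)$ is the zero polynomial, for square integer matrices $L_k$ given in binary. The class $\forall\R$ consists of the problems that reduce in polynomial time to deciding universal sentences over the reals. It contains coNP.

\begin{corollary}\label{cx}
Consider irreducible supports $S$.
\begin{enumerate}
\item[(a)] Deciding that $S$ is not generically identifiable is equivalent to Edmonds' problem under polynomial-time many-one reductions.
\item[(b)] Deciding that every $P\in\cP(S)$ is identifiable is $\forall\R$-complete.
\item[(c)] For every real algebraic set $Z$ defined over $\mathbb Q$, there is a support $S$ for which the non-identifiable matrices of $\cP(S)$ form a set homeomorphic to $Z\times\R^j$, for some $j$.
\end{enumerate}
The hardness in (a) and (b), and statement (c), remain true for supports satisfying \eqref{three}, and also with ``determined'' in place of ``identifiable''.
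\end{corollary}

Generic identifiability can be tested in randomized polynomial time, by computing a rank at a random point. Part (a) limits what can be expected from a combinatorial criterion. Kabanets and Impagliazzo \cite{KI} proved that if the vanishing of symbolic determinants over $\mathbb Z$ can be recognized in nondeterministic subexponential time, then either $\mathrm{NEXP}\not\subset\mathrm{P/poly}$ or the permanent has no arithmetic formulas of polynomial size. So any correction of \eqref{three} that is necessary, sufficient and checkable in deterministic polynomial time would prove this alternative. The same holds for any complete list of obstructions that can be certified in polynomial time.

We turn to accuracy. Let $\hat Q$ be the empirical transition matrix of $Y$. The estimators $\hat p_\Omega$ of \cite[Section 3]{BCER} minimize $\|\Omega\operatorname{vec}(\hat QA-A\hat Q)\|$ over $A\in\cA(S)$. The weight matrix $\Omega$ is called admissible if this problem has a unique solution when $\hat Q=Q$. Write $\gamma=(1+\sqrt5)/2$.

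\begin{theorem}\label{var}
For every $g\ge1$, there are a support $S$ on $N=64g+35$ states, satisfying \eqref{three}, and an arc $e\in S$ with the following properties. Let $P\in\cP(S)$ be arbitrary, let $\varepsilon$ be its smallest positive entry, and put
\[
\Lambda=\kappa^{-1}\varepsilon^8\,\gamma^{(N-35)/32}.
\]
\begin{enumerate}
\item[(a)] $P$ is identifiable.
\item[(b)] For every admissible $\Omega$, the entry $e$ of $\hat p_\Omega$ has asymptotic variance at least $\Lambda$.
\item[(c)] Let $\mathcal N$ be any neighborhood of $(P,\mu)$ among the pairs $(P',\nu)$ with $P'\in\cP(S)$, laws being compared in total variation. Every sequence of estimators $\hat\theta_n(Y_1,\dots,Y_n)$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{(P',\nu)\in\mathcal N}\ n\,\mathbb E_{P',\nu}\big(\hat\theta_n-P'(e)\big)^2\ \ge\ \Lambda/16 .
\]
\item[(d)] If $\mu$ is known to be geometric with mean $2$, there is an asymptotically Gaussian estimator of $P(e)$ with asymptotic variance at most $5N\varepsilon^{-3}$.
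\end{enumerate}
\end{theorem}

The factor $\varepsilon^8$ is only polynomial for typical matrices. If $P$ is uniform on $\cP(S)$, each entry on $S$ is smaller than $x$ with probability at most $Nx$. Hence $\varepsilon\ge N^{-4}$ with probability at least $1-1/N$. For all such $P$, ignorance of the geometric gap law raises the asymptotic variance from polynomial to exponential. The loss occurs throughout the parameter set, although this set contains no non-identifiable point.

\section{Three examples}\label{sec:ex}

We write $b=z(0)$. When $E_\alpha=\{0,\alpha\}$, we use the rescaled coordinate
\begin{equation}\label{xi}
\xi_\alpha=-\frac{w_{\alpha\alpha}}{w_{\alpha0}}\,z(\alpha),\qquad\text{so that}\qquad f_\alpha=w_{\alpha0}\,(b-\xi_\alpha).
\end{equation}
This change of variables absorbs the unknown weights.

\subsection*{Example 1: Symbolic matrix}
Let $L(t)$ be as in Theorem \ref{univ}. Take $a=q+2$, $m=q+K$, $T=2W$, and
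\[
E_\alpha=\{0,\alpha\}\quad(1\le\alpha\le q),\qquad E_{q+k}=\{0,q+1\}\quad(1\le k\le K).
\]
Put $s=z(q+1)$ and $t_k=w_{q+k,0}/w_{q+k,q+1}$. Then $f_{q+k}$ is proportional to $s+t_kb$.

Expand the coordinates of $L(t)\xi$ as sums of terms $\pm t_k\xi_\alpha$, with repetitions, and list the $W$ terms row after row. The instructions are the following.
\begin{itemize}
\item The coordinates $z(1),\dots,z(q)$ are kept at every step, and $b=0$ at all even times.
\item If the $j$-th term is $\pm t_k\xi_\alpha$, then $f_\alpha=0$ at time $2j-1$. For the sign $-$, the form $f_{q+k}$ is kept at step $2j-1$ and $s$ is kept at step $2j$. For the sign $+$, the form $s$ is kept at step $2j-1$ and $f_{q+k}$ is kept at step $2j$.
\item $s=0$ at time $0$, and at time $2j$ whenever the $j$-th term ends a row.
\end{itemize}
At times $2j-2$, $2j-1$ and $2j$, the value of $b$ is $0$, $\xi_\alpha$ and $0$. Keeping $s+t_kb$ during the first step subtracts $t_k\xi_\alpha$ from $s$, while keeping it during the second step adds $t_k\xi_\alpha$. So $s$ accumulates the terms of the current row. A run is therefore determined by the constant vector $\xi=(\xi_1,\dots,\xi_q)$, and it exists exactly when $L(t)\xi=0$.

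\subsection*{Example 2: Quadratic equations}
Let $Z\subseteq\R^p$ be the solution set of a system of equations of degree at most two, with integer coefficients. Introduce positive variables $t_1,\dots,t_{2p+1}$, substitute $x_i=(t_{2i}-t_{2i+1})/t_1$, and multiply each equation by $t_1^2$. The system becomes $\sum_{k,l}c_{jkl}\,t_kt_l=0$ for all $j$. Let $L(t)$ be the matrix of the linear equations
\[
t_1\xi_k-t_k\xi_1=0\quad(\text{all }k),\qquad \sum_{k,l}c_{jkl}\,t_k\xi_l=0\quad(\text{all }j).
\]
The first group says that $\xi$ is proportional to $t$. Hence $\ker L(t)\neq\{0\}$ if and only if $x\in Z$. The coordinates $x_i$, $t_1$ and $\min(t_{2i},t_{2i+1})$ show that these values of $t$ form a set homeomorphic to $Z\times\R^{p+1}$.

\subsection*{Example 3: Fibonacci numbers}
Take $a=4$, $m=3$, $T=2g$ and $E_\alpha=\{0,\alpha\}$. Then $r=8g+4$ and $N=8r+3=64g+35$. The instructions are the following.
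\begin{itemize}
\item At time $0$, $f_1=f_2=f_3=0$.
\item At each odd step, $z(1),z(2),z(3)$ are kept and $b$ becomes $0$.
\item At step $2j$, let $(\alpha,\beta)=(1,2)$ if $j$ is odd and $(\alpha,\beta)=(2,1)$ if $j$ is even. The forms $z(\alpha)$, $z(3)$ and $f_\beta$ are kept, and $f_\alpha$ becomes $0$.
\item The \emph{last instruction} is $z_T(3)=0$.
\end{itemize}
Initially $b=\xi_1=\xi_2=\xi_3$. At step $2j$, the value of $b$ moves from $0$ to $\xi_\alpha$ while $b-\xi_\beta$ is kept, so $\xi_\beta$ is replaced by $\xi_\alpha+\xi_\beta$.

Without the last instruction, the runs thus form a line. On the run with $\xi_3\equiv1$, there is an index $i^*\in\{1,2\}$, depending only on $g$, such that $\xi_{i^*}$ ends at the Fibonacci number $F_{g+2}\ge\gamma^g$. If all weights lie in $[\varepsilon,1]$, then \eqref{xi} gives
\begin{equation}\label{eta}
0<\eta:=\frac{z_T(3)}{z_T(i^*)}\le\varepsilon^{-2}\gamma^{-g}.
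\end{equation}
The last instruction excludes this run for every choice of weights, but only by an exponentially small relative margin.

\section{Conclusion}
For regular gap laws, the identifiability question raised in \cite{BCER} is as hard as the general symbolic determinant problem. Even identifiability at every matrix of a support gives no bound on the asymptotic variance that is polynomial in $N$ and $1/\varepsilon$. This is a property of the model, which no change of weights or of estimator can remove.

Two limitations should be noted. Our matrices are singular and not diagonalizable, so the examples say nothing about invertible or reversible chains. Also, Theorem \ref{var} is asymptotic in $n$ for fixed $N$. We do not bound the sample size from which it takes effect, and nonnegativity of the gap probabilities may be informative before that point.

\section{Appendix}

\subsection{Technical lemmas}
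In this subsection, $S$ is the support of a program and $P\in\cP(S)$. Note that $r\ge a+2\ge4$. Let $\cD$ be the space of matrices that are supported in $U\times V$ and commute with $P$. They are not required to be supported in $S$.

\begin{lemma}\label{graph}
The support $S$ has no loop and satisfies \eqref{three}.
\end{lemma}

\begin{proof}
There is no loop by construction, so $d\le N(N-1)$. No instruction removes an arc leaving a state $u_{\alpha,r-1}$. Every state leads to some $u_{\alpha,r-1}$, then to $v_{0,0}$, then to every hub. The hubs lead to the first state of every line of $U$, and so to all of $V$ through the arcs $u_{\alpha,r-1}\to v_{\alpha,r-1}$. Finally, $h_1$ and the two lines of index $1$ form a cycle of length $2r+1$. Skipping $v_{1,r-1}$ gives a cycle of length $2r$.
\end{proof}

\begin{lemma}\label{frame}
We have $\cA(S)\cap\Com(P)=P+\{D\in\cD:\supp(D)\subseteq S\}$. Moreover, $D\one=0$ for all $D\in\cD$.
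\end{lemma}

\begin{proof}
Let $A\in\cA(S)\cap\Com(P)$, and call $A(i,j)/P(i,j)$ the ratio of the arc $(i,j)$. If $i\to j\to k$ is the only walk of length two from $i$ to $k$, then $(AP)(i,k)=(PA)(i,k)$ says that its two arcs have the same ratio.

All arcs are of type $HU$, $UU$, $UV$, $VV$ or $VH$. Each state of $U$ has at most one predecessor and one successor in $U$, and likewise in $V$. Hence each walk of type $UUU$, $HUU$, $VVV$ or $VVH$ is the only walk of length two between its endpoints. So the ratio is constant on each line. An arc between a hub and a line meets that line at an index at most $a\le r-2$, so it also has the ratio of that line.

For $\alpha\ge1$, the state $v_{\alpha,0}$ has only one successor. The walks $v_{\alpha,0}\to h_\alpha\to u_{\alpha,0}$ and $v_{\alpha,0}\to h_\alpha\to u_{0,0}$ are therefore unique. The walk $v_{0,0}\to h_1\to u_{1,0}$ is unique because $u_{1,0}$ has only one predecessor. These walks link all the lines, so the ratio is constant on the frame. It equals $1$, since row $h_1$ of $A$ sums to $1$. Thus $A-P\in\cD$.

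Conversely, if $D\in\cD$, then $PD\one=DP\one=D\one$. By irreducibility, $D\one$ is constant. It vanishes on $H$, so it is zero.
\end{proof}

\begin{lemma}\label{solve}
There are nonzero numbers $c_0,\dots,c_T$ such that the formula
\[
z_j(i)=c_j\,D(u_{0,i},v_{0,aj})
\]
defines a linear isomorphism from $\cD$ onto $(\R^a)^{T+1}$. Under this isomorphism, an instruction holds if and only if $D$ vanishes at the pair that it removes. Every $D\in\cD$ vanishes at the pairs $(u_{\alpha,r-1},v_{\beta,r-1})$.
\end{lemma}

\begin{proof}
For $D$ supported in $U\times V$, the equation $PD=DP$ reads in blocks
\begin{equation}\label{blocks}
P_{UU}D=DP_{VV},\qquad P_{HU}D=0,\qquad DP_{VH}=0 .
\end{equation}
Let $\lambda(u_{\alpha,k})$ be the product of the entries of $P$ along the line from $u_{\alpha,0}$ to $u_{\alpha,k}$. Let $\rho(v_{\beta,l})$ be the product along the line from $v_{\beta,l}$ to $v_{\beta,0}$. Put $\tilde D(u,v)=\lambda(u)D(u,v)\rho(v)$.

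The first equation of \eqref{blocks} becomes
\[
\tilde D(u_{\alpha,k+1},v_{\beta,l})=\tilde D(u_{\alpha,k},v_{\beta,l+1}),\qquad 0\le k,l\le r-1,
\]
where terms with an index $r$ are zero. Its solutions are
\[
\tilde D(u_{\alpha,k},v_{\beta,l})=y^{\alpha\beta}(k+l),
\]
where the $y^{\alpha\beta}$ are arbitrary sequences that vanish from index $r$ on. Since $2r-2\ge r$, this proves the last assertion.

Let $\sigma$ be the shift, $(\sigma y)(k)=y(k+1)$. The other two equations of \eqref{blocks} become $y^{\alpha\beta}=M_\alpha y^{0\beta}$ for $\alpha\ge1$ and $y^{\alpha\beta}=M'_\beta y^{\alpha0}$ for $\beta\ge1$, where
\begin{align*}
M_\alpha&=-\frac1{P(h_\alpha,u_{\alpha,0})}\sum_{i\in E_\alpha}\frac{w_{\alpha i}}{\lambda(u_{0,i})}\,\sigma^i,\\
M'_\beta&=-\frac1{P(v_{\beta,0},h_\beta)}\Big(P(v_{0,0},h_\beta)+\frac{P(v_{0,a},h_\beta)}{\rho(v_{0,a})}\,\sigma^a\Big).
\end{align*}
These operators commute. With $M_0=M'_0=1$, the general solution is therefore $y^{\alpha\beta}=M_\alpha M'_\beta y^{00}$, where $y^{00}\in\R^r$ is free.

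The operator $M'_1$ is a nonzero multiple of $1+\theta\sigma^a$, for some $\theta>0$. Choose $c_j=(-\theta)^j\rho(v_{0,aj})$. Then
\[
z_j(i)=(-\theta)^j\,y^{00}(i+aj)/\lambda(u_{0,i}).
\]
Each index in $\{0,\dots,r-1\}$ is uniquely of the form $i+aj$, so we obtain an isomorphism.

For each form $f$, there is a constant $C_f\neq0$ such that
\[
\tilde D(u_f,v_{0,aj})=C_f\,(-\theta)^{-j}f(z_j)\qquad(0\le j\le T).
\]
This is the definition of $z_j$ when $f$ is a coordinate. For $f=f_\alpha$ it follows from $P_{HU}D=0$. Finally, $\tilde D(u_f,v_{1,a(j-1)})$ is a nonzero multiple of
\[
\tilde D(u_f,v_{0,a(j-1)})+\theta\,\tilde D(u_f,v_{0,aj})=C_f\,(-\theta)^{1-j}\big(f(z_{j-1})-f(z_j)\big).
\]
The last two displays prove the statement on instructions.
\end{proof}

\begin{lemma}\label{poly}
Let $\cB$ be the span of $P,P^2,\dots,P^N$, which contains all positive powers of $P$. Every $D\in\cD$ satisfies $P^rD=0$ and belongs to $\cB$.
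\end{lemma}

\begin{proof}
We first show that $\dim\ker P\le1$. Let $Px=0$ and read the rows in the following order.
\begin{itemize}
\item The rows $v_{\alpha,0}$ with $\alpha\ge1$ give $x=0$ on $H$.
\item The rows $v_{\beta,l+1}$ then give $x(v_{\beta,l})=0$ for $l\le r-2$.
\item The row $u_{\alpha,r-1}$ gives $x(v_{\alpha,r-1})=0$, since its arcs to the other $v_{\beta,r-1}$ were removed.
\item The remaining rows of $U$ give $x(u_{\alpha,k})=0$ for $k\ge1$.
\item The row $h_\alpha$ expresses $x(u_{\alpha,0})$ in terms of $x(u_{0,0})$.
\end{itemize}
So $x$ is determined by $x(u_{0,0})$.

By \eqref{blocks}, $PD=P_{UU}D$, and this matrix is again in $\cD$. As $P_{UU}^r=0$, we get $P^rD=DP^r=0$. Now use the decomposition $\R^N=\ker P^N\oplus\operatorname{Im}P^N$. The matrix $D$ vanishes on the second summand. On the first summand, $P$ is a single nilpotent Jordan block, so $D$ coincides there with a polynomial in $P$. This polynomial has no constant term, because $D^2=0$. Since $P$ is invertible on the second summand, the Chinese remainder theorem gives a polynomial $\psi$ with $\psi(0)=0$ and $\psi(P)=D$.
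\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{com}]
Clearly $\Com(P)\subseteq\Com(Q)$. Since $P$ is power bounded, its nontrivial Jordan blocks have eigenvalues in the open unit disc. There $G_\mu'\ne0$, because $G_\mu$ is holomorphic and one-to-one. So $G_\mu$ preserves the size of every Jordan block and keeps distinct eigenvalues distinct. The two commutants therefore have the same dimension.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
The first assertion is Lemma \ref{graph}. Part (a) follows from Lemmas \ref{com}, \ref{frame} and \ref{solve}.

For (b), write $P'=P+D$ with $D\in\cD$. Then $P'\in\cB$ by Lemma \ref{poly}, and $P'\in\cP(S)$ when $D$ is small. If $k=\dim\cB$, the matrices $P,\dots,P^k$ form a basis of $\cB$. So do $P',\dots,P'^k$ for $P'$ near $P$. The matrix $G_\mu(P)-G_\mu(P')$ lies in $\cB$ and tends to $0$ as $P'\to P$. Hence
\[
G_\mu(P)-G_\mu(P')=\sum_{l=1}^k\delta(l)P'^l,\qquad\text{with }\delta\to0\text{ as }P'\to P .
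\]
Applying both sides to $\one$ gives $\sum_l\delta(l)=0$. Since $\mu(1),\dots,\mu(k)$ are positive, $\nu=\mu+\delta$ is a probability law for $P'$ close to $P$. It satisfies $G_\nu(P')=Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{univ}]
Apply Proposition \ref{main} to Example 1. The number of states is $m+2(m+1)(q+2)(2W+1)$ with $m=q+K$. The set $\cP(S)$ is a product of open simplices, one for each row. The row $h_{q+k}$ has three positive entries. It is smoothly parametrized by $t_k\in(0,\infty)$, which is the ratio of two of them, and by the third, which ranges over $(0,1)$. This gives the diffeomorphism.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cx}]
We first deal with coefficients given in binary. Add unknowns $\xi_{\alpha,j}$, with $\xi_{\alpha,0}=\xi_\alpha$, and equations $t_1(\xi_{\alpha,j+1}-2\xi_{\alpha,j})=0$. Then replace each term $2^jt_k\xi_\alpha$ of the binary expansions by $t_k\xi_{\alpha,j}$. For $t_1>0$ the dimension of the kernel is unchanged, and $q$ and $W$ are now polynomial in the input size. So the support of Theorem \ref{univ} can be built in polynomial time.

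(a) If $\det L\equiv0$, no $P\in\cP(S)$ is identifiable or determined. Otherwise $\det L(t)\ne0$ for almost every positive $t$, and almost every $P$ is both.

Conversely, let $S$ be given. By Lemma \ref{com}, $P$ is identifiable if and only if the map $D\mapsto PD-DP$ is injective on $\{D:D\one=0,\ \supp(D)\subseteq S\}$. In integer bases, this map has a matrix whose entries are integer affine functions of the $d-N$ free entries of $P$. Append columns of new indeterminates to make it square, and homogenize with one more variable. The resulting determinant is a nonzero polynomial if and only if $S$ is generically identifiable.

(b) The injectivity above, for all $P\in\cP(S)$, is a universal sentence of polynomial size. For hardness, recall that deciding whether a system of integer quadratic equations has no real solution is $\forall\R$-complete (see \cite[Section 2.2]{DZBL}). By Example 2 and Theorem \ref{univ}, the system has no solution if and only if every $P\in\cP(S)$ is identifiable, or equivalently determined.

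(c) After adding variables for monomials, $Z$ is homeomorphic to the solution set of a quadratic system. Apply Example 2 and the diffeomorphism of Theorem \ref{univ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{var}]
Let $S$ be the support of Example 3. Its only run is zero, which proves (a). Put
\[
u^*=u_{0,i^*},\qquad u^\circ=u_{0,3},\qquad v^*=v_{0,4T},\qquad v'=v_{0,r-1},\qquad e=(u^*,v^*).
\]
The last instruction removes the pair $(u^\circ,v^*)$, while $e$ and $(u^\circ,v')$ belong to $S$.

\smallskip
\emph{A nearly invisible direction.} Apply Lemma \ref{solve} to the sequence of Example 3 that obeys all instructions but the last. After scaling, we obtain $D\in\cD$ supported in $S\cup\{(u^\circ,v^*)\}$, with
\[
D(e)=1,\qquad D(u^\circ,v^*)=\eta,
\]
where $\eta$ satisfies \eqref{eta}. Let $R$ have entry $1$ at $(u^\circ,v^*)$, entry $-1$ at $(u^\circ,v')$, and zeros elsewhere. Then $\dot P=D-\eta R$ is supported in $S$, has zero row sums, and satisfies $\dot P(e)=1$. Both $v^*$ and $v'$ are reached from $u^\circ$ in two steps through $u_{0,4}$. Hence
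\begin{equation}\label{R}
|R|\le\varepsilon^{-2}P^2\qquad\text{entrywise}.
\end{equation}

By Lemma \ref{poly}, the sum $\sum_l l\mu(l)P^{l-1}D$ is finite and lies in $\cB$. So there are numbers $\delta(1),\dots,\delta(N)$ with
\begin{equation}\label{delta}
\sum_{l=1}^N\delta(l)P^l=-\sum_{l\ge1}l\mu(l)P^{l-1}D .
\end{equation}
Since $D\one=0$, they sum to zero. For small $|s|$, we thus have $P_s=P+s\dot P\in\cP(S)$, and $\mu_s=\mu+s\delta$ is a probability law. Put $Q_s=G_{\mu_s}(P_s)$.

The Cauchy--Schwarz inequality gives $\sum_l l\mu(l)\le\sqrt\kappa$, so $Q_s$ can be differentiated term by term. As $D$ commutes with $P$, its contribution is cancelled by \eqref{delta}. The derivative at $s=0$ is
\[
\dot Q=-\eta\sum_{l\ge1}\mu(l)\sum_{k=0}^{l-1}P^kRP^{l-1-k}.
\]
By \eqref{R}, $|\dot Q|\le\eta\varepsilon^{-2}\sum_{l\ge1}l\mu(l)P^{l+1}$ entrywise. Also $Q\ge\sum_{l\ge1}\mu(l+1)P^{l+1}$, and all entries of $Q$ are positive. Cauchy--Schwarz now yields
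\[
\frac{\dot Q(i,j)^2}{Q(i,j)}\le\eta^2\varepsilon^{-4}\sum_{l\ge1}\frac{l^2\mu(l)^2}{\mu(l+1)}\,P^{l+1}(i,j).
\]
Summing over $j$ and using \eqref{eta}, we obtain for every state $i$
\begin{equation}\label{info}
\sum_j\frac{\dot Q(i,j)^2}{Q(i,j)}\le\kappa\,\eta^2\varepsilon^{-4}\le\kappa\,\varepsilon^{-8}\gamma^{-2g}=\frac1\Lambda .
\end{equation}

\smallskip
\emph{Part (b).} Recall from \cite[Lemma 3.1]{BCER} that $\sqrt n(\hat Q-Q)$ is asymptotically Gaussian, and that the statistic $\sum_{i,j}c_{ij}\hat Q(i,j)$ has asymptotic variance
\begin{equation}\label{clt}
\mathcal V(c)=\sum_i\frac1{\pi_i}\sum_jQ(i,j)\,(c_{ij}-\bar c_i)^2,\qquad \bar c_i=\sum_jQ(i,j)\,c_{ij}.
\end{equation}
For admissible $\Omega$, the entry $e$ of $\hat p_\Omega$ is a function of $\hat Q$ that is smooth near $Q$. Let $c$ be its gradient at $Q$, so that its asymptotic variance is $\mathcal V(c)$. Since $P_s\in\cA(S)$ commutes with $Q_s$, this function takes the value $P_s(e)$ at $Q_s$ for small $s$. Therefore $\sum_{i,j}c_{ij}\dot Q(i,j)=1$. The rows of $\dot Q$ sum to zero, so
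\[
1=\Big(\sum_{i,j}(c_{ij}-\bar c_i)\dot Q(i,j)\Big)^2\le\mathcal V(c)\sum_i\pi_i\sum_j\frac{\dot Q(i,j)^2}{Q(i,j)}\le\frac{\mathcal V(c)}{\Lambda}.
\]

\smallskip
\emph{Part (c).} Take $s=\sqrt{\Lambda/(2n)}$, so that $(P_s,\mu_s)\in\mathcal N$ for large $n$. By the chain rule and \eqref{info}, the Kullback--Leibler divergence between the laws of the sample under $Q_s$ and under $Q$ is at most
\[
n\max_i\sum_j\frac{(Q_s(i,j)-Q(i,j))^2}{Q(i,j)}\le\frac12+o(1).
\]
By Pinsker's inequality, their total variation distance is at most $1/2+o(1)$. The two values of the target differ by $s$, so the two squared errors of any estimate add up to at least $s^2/2$. The two risks then add up to at least $s^2(1-o(1))/4$. The larger one is at least $(1-o(1))\Lambda/(16n)$.

\smallskip
\emph{Part (d).} Here $Q=P(2\id-P)^{-1}$, so $P=2\id-2(\id+Q)^{-1}$. Substitute $\hat Q$ for $Q$ in this formula. With $M=(\id+Q)^{-1}=\id-P/2$, the gradient of the entry $e$ is $c_{ij}=2M(u^*,i)M(j,v^*)$. We have $|M(j,v^*)|\le1$ and $\pi_i\ge\pi_{u^*}P(u^*,i)$. So \eqref{clt} gives
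\[
\mathcal V(c)\le4\sum_i\frac{M(u^*,i)^2}{\pi_i}\le\frac4{\pi_{u^*}}\Big(1+\frac14\sum_iP(u^*,i)\Big)=\frac5{\pi_{u^*}}.
\]
Any $2r+1$ consecutive states of $X$ include a hub. Hence one of the three hubs has invariant mass at least $1/(6r+3)\ge1/N$. Every hub reaches $u^*$ in at most three steps through $u_{0,0}$, so $\pi_{u^*}\ge\varepsilon^3/N$.
\end{proof}

\end{document}
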